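\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\E}{\mathcal E}
\newcommand{\cc}{\mathrm{c.c.}}

\title{Which Fourier modes can be left unobserved?\\
Data assimilation with unknown input for the\\
Navier--Stokes equations on the square torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the two-dimensional Navier--Stokes equations on the square torus. A finite or infinite set of Fourier modes is observed exactly, and an unknown, bounded, time-dependent input acts on the observed modes. We prove that the state can be recovered asymptotically at every Reynolds number in exactly three cases: the hidden wave vectors lie on a circle centred at the origin; they lie on two perpendicular lines through the origin; or all observed wave vectors have length one. In these cases an explicit filter converges at the optimal exponential rate. In every other case, at large Reynolds number, there are two flows that have the same output for all time and whose difference does not tend to zero, so every algorithm fails. The case of perpendicular lines is beyond the Riccati inequality of Frank, Tchrakian and Zhuk, even with viscosity included. It shows that one component of the strain rate, observed everywhere, is enough. The first two cases are also exactly those in which, for a force known up to a bounded error on all modes, the asymptotic error in the streamfunction has a bound independent of the force.
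\end{abstract}

\section{Introduction}

A data assimilation algorithm estimates the state of a model from incomplete measurements. In the deterministic setting the initial state and the input range over a bounded set, and an estimate is judged by its worst error over that set. The limits of such algorithms are set by pairs of admissible trajectories with the same output, since no algorithm can tell them apart.

For the two-dimensional Navier--Stokes (NS) equations, most convergence theorems need a number of observations that grows with the size of the force. This is the case for determining modes \cite{JT}, direct insertion \cite{OT}, nudging \cite{AOT} and observers with uncertain inputs \cite{ZZF}. It is also the case for the recovery of an unknown force acting on the observed modes \cite{Martinez,FLMW}. Frank, Tchrakian and Zhuk \cite{FTZ} gave a condition of a different kind for the Fourier--Galerkin (FG) model. It is a Riccati inequality that contains no viscous term, so it guarantees convergence at every Reynolds number. With exact output, its solvability is unaffected by the size of an unknown input on the observed modes. A related design appears in \cite{WG}, and a local criterion in terms of Lyapunov exponents in \cite{FZ}.

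This paper determines how far such a guarantee can be extended when the observations are Fourier modes and \emph{any} algorithm is allowed. We work on the square torus, with exact output and an unknown time-dependent input on the observed modes. Theorem~\ref{t:main} states that estimation at every Reynolds number is possible if and only if the hidden wave vectors lie on a circle or on a \emph{cross}, meaning two perpendicular lines through the origin, or only wave vectors of length one are observed and forced. It also gives the optimal rate. Theorem~\ref{t:known} treats a force that is known up to a bounded error on all modes. There, an error bound independent of the force exists only for circles and crosses.

The cross comes from an identity. The contribution of two modes $k,l$ of the error to the growth of the $L^2$ norm of its \emph{streamfunction} carries the factor
\[
(k\wedge l)\,(k\cdot l)\,(|k|^2-|l|^2).
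\]
The first and last factors are familiar from the Euler equations. The middle one means that perpendicular modes are harmless although they interact. Most of the work lies in the converse, which has to cover arbitrary hidden sets. We find a background flow that destabilizes the hidden modes, realize it with an input on the observed modes only, and let the error grow infinitely often while both inputs stay bounded.

The closest earlier results are as follows. Lines and circles are the sets of non-interacting modes, studied by Elgindi, Hu and \v Sver\'ak \cite{EHS}. A hidden line corresponds to observing one velocity component $u_1$, as in Farhat, Lunasin and Titi \cite{FLT}; Gantumur \cite{Gantumur} allows the observed direction to vary in space. A hidden cross corresponds to observing only $\partial_1u_1$, which carries strictly less information. The case of wave vectors of length one rests on Marchioro's stability theorem \cite{Marchioro}. For a fixed generic steady force, one nonlinear functional is determining \cite{KKZ}, and computations for a Kolmogorov flow with drag suggest a critical resolution independent of viscosity \cite{IC}. Our lower bounds concern the worst case over unknown inputs. We know of no earlier treatment of the cross, and of no earlier necessary and sufficient condition for arbitrary sets of modes. Borrowed techniques are credited where they are used.

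\section{Mathematical preliminaries}

\paragraph{Notation.}
Let $\mathbb T^2=(\R/2\pi\Z)^2$ with normalized measure, $\Z^2_*=\Z^2\setminus\{0\}$, $\phi_k=e^{ik\cdot x}$, $c_k=\cos(k\cdot x)$ and $k\wedge l=k_1l_2-k_2l_1$. The space $\cH^s$ consists of the real $w=\sum_{k\ne0}w_k\phi_k$ with $\|w\|_s^2=\sum|k|^{2s}|w_k|^2<\infty$. We omit $s$ when $s=0$, and complexify when discussing spectra. For a symmetric set $Z=-Z\subset\Z^2_*$, let $\cH^s_Z$ be the subspace with Fourier support in $Z$, and $\cT_Z$ the trigonometric polynomials in it. Throughout, $\Z^2_*=O\sqcup S$ is a partition into symmetric sets of \emph{observed} and \emph{hidden} wave vectors, with $S\ne\emptyset$. Let $H$ and $\Pi=I-H$ be the orthogonal projections onto $\cH_O$ and $\cH_S$, and let $\kappa=\min_{k\in S}|k|$.

\paragraph{The vorticity equation.}
With $\nabla^\perp=(-\partial_2,\partial_1)$, set $B(a,w)=-\nabla^\perp\Delta^{-1}a\cdot\nabla w$ and $L_aw=B(a,w)+B(w,a)=L_wa$. The NS equations read
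\begin{equation}\label{eq:ns}
\dot\omega=B(\omega,\omega)+\nu\Delta\omega+f,\qquad \omega(0)=\omega_0 .
\end{equation}
We have
\begin{gather}
L_{\phi_p}\phi_k=(p\wedge k)\bigl(|k|^{-2}-|p|^{-2}\bigr)\phi_{p+k},\label{eq:symbol}\\
(B(a,w),w)=(B(w,w),\Delta^{-1}w)=0,\qquad (L_aw,w)=-(a,B(w,w)).\label{eq:skew}
\end{gather}
The H\"older and Sobolev inequalities give
\begin{equation}\label{eq:bounds}
\begin{gathered}
\|L_aw\|+\|L_a^*w\|\le C\|a\|_1\|w\|_1,\qquad
\|L_aw\|_{-1}\le C\|a\|_1\|w\|,\\
|(L_aw,w)|\le C\|a\|_2\|w\|^2 .
\end{gathered}
\end{equation}
We use the classical theory of \eqref{eq:ns}; see \cite{Temam}. For $\omega_0\in\cH$ and $f\in L^\infty(0,T;\cH)$ there is a unique solution in $C([0,T];\cH)\cap L^2(0,T;\cH^1)$. Suppose that $f$ is smooth in $x$ and piecewise constant in $t$. Then the solution is smooth in $x$ for $t>0$, and the solution map $\cH^2\to C([0,T];\cH^2)$ is continuous and bounded on bounded sets. At each $t>0$ it sends bounded sets of $\cH^2$ to bounded sets of $\cH^3$.

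\paragraph{Pairs of wave vectors.}
We say that $k,l$ \emph{interact} if $k\wedge l\neq0$ and $|k|\ne|l|$. They are \emph{oblique} if, in addition, $k\cdot l\ne0$. Circles in the statements below are centred at the origin.

\begin{lemma}\label{l:identity}
A subset of $\Z^2_*$ has no oblique pair if and only if it lies in a circle or a cross. Moreover, for $a\in\cH$, $w\in\cH^1$ and $\psi=\Delta^{-1}w$,
\begin{equation}\label{eq:identity}
(L_aw,\Delta^{-2}w)=\sum_{k+l\ne0}\mu(k,l)\,a_{-k-l}\psi_k\psi_l,\qquad
\mu(k,l)=\frac{(k\wedge l)(k\cdot l)(|k|^2-|l|^2)}{|k|^2|l|^2|k+l|^2},
\end{equation}
and $|\mu|\le2$.
\end{lemma}

\begin{proof}
Circles and crosses have no oblique pair. Conversely, suppose that a set with no oblique pair contains $k,l$ with $|k|\ne|l|$. Then $k,l$ lie in a cross. A vector outside this cross would be oblique to at least one of them, so the whole set lies in it.

By \eqref{eq:symbol} with $p=-k-l$, the left side of \eqref{eq:identity} equals
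\[
-\sum_{k+l\neq0}\frac{k\wedge l}{|p|^2}\,\frac{|p|^2-|l|^2}{|k|^2}\,a_p\psi_k\psi_l
=-\sum_{k+l\neq0}\frac{k\wedge l}{|p|^2}\Bigl(1+\frac{2k\cdot l}{|k|^2}\Bigr)a_p\psi_k\psi_l .
\]
Symmetrizing in $k,l$ gives \eqref{eq:identity}, first for trigonometric polynomials and then by density. The bound on $\mu$ follows from $|k\wedge l|\le|p|\min(|k|,|l|)$ and $\bigl||k|^2-|l|^2\bigr|\le2|p|\max(|k|,|l|)$.
\end{proof}

\paragraph{Propagation of hidden errors.}
For $a\in L^2(0,T;\cH^1)$, let $U[a]:\cH_S\to\cH_S$ be the map $w(0)\mapsto w(T)$ of
\begin{equation}\label{eq:linear}
\dot w=\Delta w+\Pi L_{a(t)}w .
\end{equation}

\begin{lemma}\label{l:U}
\begin{enumerate}
\item[(a)] The map $a\mapsto U[a]$ is Lipschitz in operator norm on bounded sets of $L^2(0,T;\cH^1)$. Each $U[a]$ has dense range.
\item[(b)] If $a,a'\in L^\infty(0,T;\cH^2)$ and $\|a'-a\|_{L^1(0,T;\cH^2)}\le\delta\le1$, then $\|U[a']-U[a]\|_{\cH^1_S\to\cH_S}\le C(a,T)\delta$.
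\item[(c)] If $\|a(t)\|_2\le\delta\le1$ on $[0,T]$, then $\|U[a]-e^{T\Delta}\|_{\cH_S\to\cH_S^1}\le C(T)\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference of the solutions for $a'$ and $a$ satisfies $\dot d=\Delta d+\Pi L_{a'}d+\Pi L_{a'-a}w$. The energy estimate and the second bound in \eqref{eq:bounds} give the Lipschitz property.

In reversed time, a solution of the adjoint equation satisfies $\|\dot\chi-\Delta\chi\|\le h(t)\|\chi\|_1$ with $h\in L^2(0,T)$. It lies in $L^\infty(s,T;\cH^1)\cap L^2(s,T;\cH^2)$ for each $s>0$. Such a function vanishes identically if it vanishes at $T$, by backward uniqueness \cite[Ch.~III, \S6]{Temam}. So $U[a]^*$ is injective, which completes (a).

For (b), \eqref{eq:bounds} gives $\|w(t)\|_1\le C(a,T)\|w(0)\|_1$ and $\frac d{dt}\|d\|\le C\|a'\|_2\|d\|+C\|a'-a\|_2\|w\|_1$. Apply Gronwall's lemma.

For (c), the energy estimates for $\|w\|^2$ and $t\|w\|_1^2$ give $\|w(t)\|_1\le Ct^{-1/2}\|w(0)\|$. Duhamel's formula then bounds the norm in question by $C\delta\int_0^T(T-t)^{-1/2}t^{-1/2}dt$.
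\end{proof}

\section{Problem statement}

Let $\omega$ solve \eqref{eq:ns}, and let the output be $y(t)=H\omega(t)$. The flow is \emph{admissible} if $(\omega_0,f)$ belongs to
\[
\E_R=\bigl\{(\omega_0,f):\ \|\omega_0\|\le R,\ \ f(t)\in\cH_O\text{ and }\|f(t)\|\le R\text{ for a.e. }t\ge0\bigr\}.
\]
This is the setting of \cite{FTZ} without truncation, with input matrix $D=H$ and noise matrix $F=0$. An \emph{estimator} is any map from outputs $y(\cdot)$ to functions $\hat\omega(\cdot)$. It need not be causal or continuous. The minimax error is
\[
\sigma(t)=\inf_{\hat\omega}\ \sup_{(\omega_0,f)\in\E_R}\|\omega(t)-\hat\omega(t)\| .
\]
\textbf{The problem} is to find all sets $O$ for which $\sigma(t)\to0$ for every $\nu>0$ and $R>0$.

\begin{remark}[The Riccati inequality]\label{r:lmi}
When tested on $w\in\ker H\setminus\{0\}$, the inequality in \cite[Theorem~4.1]{FTZ} requires $2(B(w,\hat\omega),w)<-q\|w\|^2$ with $q>0$. For $w=c_k$ the left side vanishes. So with Fourier observations the inequality, as stated, allows no hidden mode. One can weaken it by adding the viscous term $-2\nu\|w\|_1^2$ on the left. By \eqref{eq:skew}, the weakened inequality can hold for all $\hat\omega$ only if $B(w,w)=0$ on $\ker H$. For the untruncated equation this means that $S$ has no interacting pair, so that it lies in a circle or a single line.
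\end{remark}

\section{Main results}

We first state the classification. Its two parts are proved in Sections~\ref{s:filter}--\ref{s:nonlinear}. We then turn to known inputs and to finite-dimensional versions.

\begin{theorem}[Unknown input]\label{t:main}
Consider the conditions
\begin{center}
\textup{(i)} $S$ lies in a circle;\qquad \textup{(ii)} $S$ lies in a cross;\qquad \textup{(iii)} $O\subset\{|k|=1\}$.
\end{center}
\begin{enumerate}
\item[(a)] If one of them holds, then for all $\nu,R>0$ and $t\geq 0$,
\[
Re^{-\nu\kappa^2t}\le\sigma(t)\le C(\nu,R,\kappa)\,e^{-\nu\kappa^2t}.
\]
The upper bound is achieved by the linear filter \eqref{eq:filter} in cases \textup{(i)} and \textup{(ii)}, and by $\hat\omega=y$ in case \textup{(iii)}.
\item[(b)] If none of them holds, there are $R_0,\varepsilon>0$, depending only on $O$, with the following property. Whenever $R\ge R_0\max(\nu,\nu^2)$, there are admissible flows $\omega,\omega'$ with
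\[
H\omega(t)=H\omega'(t)\quad\text{for all }t\ge0,\qquad
\limsup_{t\to\infty}\|\omega(t)-\omega'(t)\|\ge\varepsilon\nu .
\]
In particular, $\sigma(t)$ does not tend to zero.
\end{enumerate}
\end{theorem}

Part (b) applies to every finite set $O$ that contains a vector of length greater than one. It also applies when everything is observed except one oblique pair $\pm k,\pm l$. It covers the set observed in the experiment of \cite{FTZ}, but does not conflict with that experiment, which uses one particular input.

\subsection{The filter}\label{s:filter}

Suppose that $S$ lies in a circle or a cross. Then $\Pi B(z,z)=0$ for $z\in\cH^1_S$, because the sum of two interacting vectors of a cross lies outside it. Direct insertion \cite{OT} therefore reduces to a linear equation driven by the output:
\begin{equation}\label{eq:filter}
\hat\omega=y+z,\qquad \dot z=\nu\Delta z+\Pi L_yz+\Pi B(y,y),\qquad z(0)=0 .
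\end{equation}
For $O=\{k_1k_2\ne0\}$, knowing $y$ is the same as knowing the strain component $\partial_1u_1=-\partial_1\partial_2\Delta^{-1}\omega$.

\begin{proof}[Proof of Theorem~\ref{t:main}\textup{(a)}]
Take $k\in S$ with $|k|=\kappa$. The unforced flows $\pm\sqrt2Re^{-\nu\kappa^2t}c_k$ are admissible and have zero output. This proves the lower bound, for any $S$.

In cases (i) and (ii), the error $w=\omega-\hat\omega\in\cH_S$ solves $\dot w=\nu\Delta w+\Pi L_yw$. By Lemma~\ref{l:identity},
\begin{equation}\label{eq:decay}
\tfrac12\tfrac d{dt}\|w\|_{-2}^2=-\nu\|w\|_{-1}^2\le-\nu\kappa^2\|w\|_{-2}^2 ,
\end{equation}
so $\|w(t)\|_{-2}\le Re^{-\nu\kappa^2t}$. Since $\|y\|\le\|\omega\|\le R+R/\nu$, \eqref{eq:skew} gives
\[
|(L_yw,w)|\le C\|w\|_{1/2}\|w\|_1\le C\|w\|_{-2}^{1/6}\|w\|_1^{11/6}.
\]
Young's inequality and $\|w\|\le\|w\|_{-2}^{1/3}\|w\|_1^{2/3}$ now yield $\frac d{dt}\|w\|^2+4\nu\kappa^2\|w\|^2\le C\|w\|_{-2}^2$. The upper bound follows.

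In case (iii) we use the energy--enstrophy argument behind \cite{Marchioro}. Let $\omega^\sharp$ be the part of $\omega$ with $|k|>1$, and let $N=\|\omega\|^2-\|\omega\|_{-1}^2$. Neither $B$ nor $f$ contributes to $\dot N$, so $\dot N\le-4\nu N$. Hence $\|\omega^\sharp\|^2\le2N\le2R^2e^{-4\nu t}$. If $O=\{|k|=1\}$, then $\kappa^2=2$ and we are done. Otherwise $\kappa=1$. Modes of length one do not interact, so each hidden $k$ of length one satisfies $|\dot\omega_k+\nu\omega_k|\le C\|\omega\|\|\omega^\sharp\|\le Ce^{-2\nu t}$. Thus $|\omega_k|\le Ce^{-\nu t}$.
\end{proof}

\subsection{Instability of the hidden modes}\label{s:linear}

The first lemma shows that a background flow can push an error supported on an oblique pair in almost any direction.

\begin{lemma}[Oblique pair]\label{l:pair}
Let $k,l$ be oblique with $|k|>|l|$, and let $w_b=c_k+bc_l$. Let $\mathcal V$ be the space of finite real linear combinations of the functions $c_{mk+nl}$, $(m,n)\in\Z^2_*$. Then every $v\in\mathcal V$ satisfies
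\[
\inf_{a\in\mathcal V}\|L_aw_b-v\|\to0\qquad\text{as }b\to0,\ b\ne0 .
\]
\end{lemma}

\begin{proof}
Write $[m,n]=c_{mk+nl}$ and $\beta_{m,n}=|mk+nl|^{-2}$. Let $T_j=2(k\wedge l)^{-1}L_{c_j}$ for $j=k,l$. Then $L_aw_b$ is a fixed nonzero multiple of $(T_k+bT_l)a$. By \eqref{eq:symbol},
\begin{align*}
T_k[m,n]&=n(\beta_{m,n}-\beta_{1,0})\bigl([m+1,n]-[m-1,n]\bigr),\\
T_l[m,n]&=-m(\beta_{m,n}-\beta_{0,1})\bigl([m,n+1]-[m,n-1]\bigr).
\end{align*}
In particular, both operators preserve $\mathcal V$. The elements $v\in\cH$ with the asserted property form a closed subspace $\mathcal R$, and $\mathcal R\supset T_k\mathcal V$.

Let $n\ne0$. The line $\R k+nl$ misses the origin, so any chord that it cuts from the circle of radius $|k|$ is shorter than $2|k|$. Hence $\beta_{m',n}=\beta_{1,0}$ for at most one $m'$ of each parity. For one choice of sign, therefore, $[m,n]-[m\pm2j,n]\in T_k\mathcal V$ for all $j\ge1$. Average over $1\le j\le J$ and let $J\to\infty$. By orthogonality, $[m,n]\in\mathcal R$.

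It remains to treat $[m,0]$ for $m\ge1$. Put
\[
d_\pm=\beta_{m,\pm1}-\beta_{1,0},\qquad a_1=d_-[m,1]+d_+[m,-1],\qquad s_j=[j,1]-[j,-1].
\]
Then $T_ka_1=d_+d_-(s_{m+1}-s_{m-1})$ and $s_0=0$. For $j\ge1$, $T_l[j,0]$ is a nonzero multiple of $s_j$, because $|jk|>|l|$. So some combination $a_0$ of the $[j,0]$ satisfies $T_la_0=-T_ka_1$. Since $T_ka_0=0$,
\[
(T_k+bT_l)(b^{-2}a_0+b^{-1}a_1)=T_la_1 .
\]
Thus $T_la_1\in\mathcal R$. It is a combination of $[m,\pm2]\in\mathcal R$ and $[m,0]$. The coefficient of $[m,0]$ is
\[
m(\beta_{1,0}-\beta_{0,1})(\beta_{m,-1}-\beta_{m,1}),
\]
which is nonzero because $|k|\ne|l|$ and $k\cdot l\ne0$. Hence $[m,0]\in\mathcal R$.
\end{proof}

Suppose that $S$ is finite and contains $k,l$. Then $\Pi\mathcal V\subset\mathcal V$ is finite-dimensional. Applying the lemma to a basis of it, we obtain
\begin{equation}\label{eq:onto}
\{\Pi L_aw_b:\ a\in\mathcal V\}=\Pi\mathcal V\qquad\text{for all small }b\ne0 .
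\end{equation}

We next identify the modes that the input can excite. Let $\bar O$ be the smallest symmetric set containing $O$ and closed under sums of interacting pairs. By \eqref{eq:symbol}, $\cH_{\bar O}$ is invariant under \eqref{eq:ns} when $f(t)\in\cH_O$. The following fact is known \cite{HM}; we include the short proof.

\begin{lemma}\label{l:lattice}
If $O$ contains an interacting pair and generates the lattice $\Gamma$, then $\bar O=\Gamma\setminus\{0\}$.
\end{lemma}

\begin{proof}
Clearly $\bar O\subset\Gamma$. Take interacting $j,j'\in O$ with $|j|>|j'|$ and $j\cdot j'\ge0$. Adding first $j'$ and then $j$ repeatedly shows that $mj+nj'\in\bar O$ for all $m,n\ge1$. Let $k=k^1+\dots+k^r\ne0$ with $k^i\in O$. By avoiding finitely many lines and bounded sets, choose $p=mj+nj'$ so that $p+k^1+\dots+k^{i-1}$ interacts with $k^i$ for each $i$, and $p+k$ interacts with $-p$. Then $k\in\bar O$.
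\end{proof}

\begin{lemma}[Unstable propagator]\label{l:unstable}
If none of \textup{(i)--(iii)} holds, there are $\tau,T>0$ and a piecewise constant $a:[0,T]\to\cT_{\bar O}$ such that the compact operator $M=U[a]e^{\tau\Delta}$ on $\cH_S$ has spectral radius greater than one.
\end{lemma}

\begin{proof}
Let $S$ be finite. Then $\bar O=\Z^2_*$, and $S$ contains an oblique pair. By \eqref{eq:onto} there is a constant $a$ with $(\Delta+\Pi L_a)w_b=w_b$. Take $T=1$ and $\tau$ small. From now on $S$ is infinite.

\emph{Step 1: a suitable triple.} We claim that there are $p,l$ with
\begin{equation}\label{eq:triple}
p\in\bar O,\qquad l,\ l+p\in S,\qquad p\wedge l\ne0,\qquad p\cdot l\ge0,\qquad |p|^2\ge2|l|^2 .
\end{equation}
Suppose first that $O$ has no interacting pair. Since (iii) fails, some $p\in O$ has $|p|^2\ge2$. Take a lattice vector $l$ of length one with $p\wedge l\ne0$ and $p\cdot l\ge0$. Both $l$ and $l+p$ interact with $p$, so they lie in $S$.

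Otherwise $\bar O=\Gamma\setminus\{0\}$, where $\Gamma$ has rank two. If $\Gamma\ne\Z^2$, take $l\notin\Gamma$ and a long $p\in\Gamma$ with $p\wedge l\ne0$ and $p\cdot l\ge0$. If $\Gamma=\Z^2$, take $k^n\in S$ with $|k^n|\to\infty$ and $k^n/|k^n|\to\theta$. Since (ii) fails, some $l\in S$ satisfies $l\wedge\theta\ne0$ and $l\cdot\theta>0$. Then $p=k^n-l$ works for large $n$.

\emph{Step 2: one amplified coefficient.} Let $k=l+p$, $X=\Pi L_{2c_p}$ and $\rho(j)=|j|^{-2}-|p|^{-2}$. On the chain $k+\Z p$, the operator $X$ is that of Meshalkin and Sinai \cite{MS} with the observed modes deleted. By \eqref{eq:symbol}, $(X\phi_k,\phi_k)=0$ and
\[
\gamma:=(X^2\phi_k,\phi_k)=-(p\wedge l)^2\rho(k)\bigl[\rho(l)+\mathbf 1_S(k+p)\rho(k+p)\bigr].
\]
By \eqref{eq:triple}, $\rho(k)<0$ and $\rho(l)\ge|p|^{-2}$. The last term in the bracket exceeds $-|p|^{-2}$. So $\gamma>0$, whether or not $k+p$ is hidden.

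Let $A_s=X+s^2\Delta$ for $0<s\le1$. Uniformly in $s$, we have $\|e^{tA_s}\|\le e^{Ct}$ by \eqref{eq:bounds}, and $\|A_s^3\phi_k\|\le C$. Taylor's formula gives
\[
(e^{sA_s}\phi_k,\phi_k)=1+\tfrac12\gamma s^2+O(s^3).
\]
Here $e^{sA_s}=U[a_*]$, with $a_*=2s^{-2}c_p$ on $[0,s^3]$. Fix $s$ small, and then $\tau$ small. The operator $W=U[a_*]e^{\tau\Delta}$ is of trace class, and its Fourier matrix has $|W_{kk}|>1$.

\emph{Step 3: from a diagonal entry to an eigenvalue.} We average over translations, as is done in dynamo theory \cite{GB,Rowan}. The conclusion is of the type of the Berger--Wang theorem \cite{BW}, and we prove it directly.

Let $W_x$ be the conjugate of $W$ by the translation through $x\in\mathbb T^2$. It corresponds to a translate of $a_*$, so every product $W_{x_n}\cdots W_{x_1}$ has the form $U[a]e^{\tau\Delta}$ required in the lemma. The average of $W_x$ over $x$ is the diagonal part of $W$. Hence
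\begin{equation}\label{eq:trace}
\int\operatorname{tr}(W_{x_n}\cdots W_{x_1})\,dx_1\cdots dx_n=\sum_{j\in S}W_{jj}^n .
\end{equation}
The right side is unbounded in $n$. Indeed, its generating function $\sum_jzW_{jj}/(1-zW_{jj})$ is meromorphic and has a pole at $1/W_{kk}$, inside the unit disc.

Suppose that every such product had spectral radius at most one. Let $s_1\ge s_2\ge\cdots$ be the singular values of $W$, and let $g_j=(s_1\cdots s_j)^{1/j}$. Order the eigenvalues $\lambda_j$ of a product of length $n$ by decreasing modulus. The inequalities of Weyl and Horn \cite{Simon} give $|\lambda_1\cdots\lambda_j|\le(s_1\cdots s_j)^n$. Therefore $|\lambda_j|\le\min(1,g_j^n)\le g_j$. By Lidskii's theorem the trace of the product is $\sum\lambda_j$, and by Carleman's inequality $\sum g_j\le e\sum s_j<\infty$. This bounds \eqref{eq:trace} uniformly in $n$, a contradiction.
\end{proof}

\subsection{Indistinguishable flows}\label{s:nonlinear}

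In this section $\nu=1$, and $a,\tau,T,M$ are given by Lemma~\ref{l:unstable}. A \emph{control} is a piecewise constant input with values in $\cT_O$. Let $\cB=\{\omega\in\cH^2_{\bar O}:\|\omega\|_2\le\delta\}$. For small $\delta$ the unforced flow preserves $\cB$, since $\frac12\frac d{dt}\|\omega\|_2^2+\|\omega\|_3^2\le C\|\omega\|_2\|\omega\|_3^2$.

The background $a$ may contain hidden modes, which cannot be forced directly. We generate them by the saturation method of Agrachev and Sarychev \cite{AS}, in the scaling form of \cite{GHM}. We keep track of the $L^1$ norm in time, because it controls the propagator.

\begin{lemma}[Cycles]\label{l:cycle}
For each small $\delta>0$ there is a finite family of controls on $[0,\tau+T]$ with the following property. For every $\omega_0\in\cB$, one of them produces a solution with
\[
\omega(\tau+T)\in\cB,\qquad \|U[\omega]-M\|\le C\delta ,
\]
where $C$ does not depend on $\delta$.
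\end{lemma}

\begin{proof}
\emph{Step 1: jumps.} Let $\cJ$ be the set of $\xi\in\cH^2$ such that, for all $\omega_0\in\cH^2$ and $\eta>0$, some control on some interval $[0,t]$ gives
\[
t+\int_0^t\|\omega\|_2\,ds+\|\omega(t)-\omega_0-\xi\|_2<\eta .
\]
The set $\cJ$ is closed in $\cH^2$ and closed under addition. It suffices to verify the property for smooth $\omega_0$, since we may begin with a short unforced interval. We show that $\cH^2_{\bar O}\subset\cJ$.

Let $\omega_0$ be smooth, $\xi$ a trigonometric polynomial and $\zeta\in\cT_O$. Write the solution on $[0,t]$ with initial value $\omega_0+t^{-1/2}\xi$ and input $\zeta/t$ as $v+r$, where
\[
v(s)=\omega_0+t^{-1/2}\xi+\tfrac st\bigl(\zeta+B(\xi,\xi)\bigr).
\]
Both $\|v\|_3$ and the residual $\|B(v,v)+\Delta v+\zeta/t-\dot v\|_2$ are $O(t^{-1/2})$. In the $\cH^2$ energy estimate the highest-order transport terms cancel, which leaves
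\[
\tfrac d{ds}\|r\|_2\le Ct^{-1/2}(1+\|r\|_2)+C\|r\|_2^2,\qquad r(0)=0 .
\]
Hence $\sup_{[0,t]}\|r\|_2=O(t^{1/2})$ and $\int_0^t\|v+r\|_2\,ds=O(t^{1/2})$ as $t\to0$.

Taking $\xi=0$ shows that $\cT_O\subset\cJ$. Taking $\zeta=0$ shows that $\R\xi\subset\cJ$ implies $B(\xi,\xi)\in\cJ$. Indeed, fix a small $t$, jump by $t^{-1/2}\xi$ with sufficient accuracy, wait for time $t$, and jump by $-t^{-1/2}\xi$.

Now let $k,l$ interact and suppose that $\cT_{\{\pm k,\pm l\}}\subset\cJ$. For $\xi=\alpha\phi_k+\beta\phi_l+\cc$,
\[
B(\xi,\xi)=C_+\alpha\beta\,\phi_{k+l}+C_-\alpha\bar\beta\,\phi_{k-l}+\cc,\qquad C_+\ne0 .
\]
Adding the same expression for $(i\alpha,-i\beta)$ cancels the second term and doubles the first. So $\cT_{\{\pm(k+l)\}}\subset\cJ$. By induction and closure, $\cH^2_{\bar O}\subset\cJ$.

\emph{Step 2: tracking.} For every initial value in $\cH^2_{\bar O}$ there is a control on $[0,T]$ with
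\begin{equation}\label{eq:track}
\|\omega-a\|_{L^1(0,T;\cH^2)}+\|\omega(T)\|_2<\delta .
\end{equation}
To see this, replace $a$ by zero on a short final interval, and divide $[0,T]$ into short intervals on which $a$ is constant. At the start of each, jump close to the value of $a$ and then switch the control off. The function $a$ takes finitely many values and the unforced flow is continuous. So $\|\omega-a\|_2$ is uniformly small on the unforced parts if the partition is fine and the jumps are accurate. With the partition fixed, Step 1 makes the total contribution of the jumps as small as we wish.

\emph{Step 3: compactness.} Begin with zero input on $[0,\tau]$. This sends $\cB$ into a compact subset of $\cH^2_{\bar O}$. For a fixed control, \eqref{eq:track} is an open condition on the initial value, so finitely many controls serve the whole compact set. Let $U_1,U_2$ be the propagators of \eqref{eq:linear} along $\omega$ over the two stages. Then
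\[
U[\omega]-M=(U_2-U[a])U_1+U[a](U_1-e^{\tau\Delta}),
\]
and Lemma~\ref{l:U}(b),(c) bounds this by $C\delta$.
\end{proof}

We call the solutions given by Lemma~\ref{l:cycle} \emph{cycles}. For fixed $\delta$, they and their inputs are uniformly bounded in $\cH^2$.

\begin{proof}[Proof of Theorem~\ref{t:main}\textup{(b)}]
It suffices to treat $\nu=1$, since $\nu\omega(\nu t)$ solves \eqref{eq:ns} with viscosity $\nu$ and input $\nu^2f(\nu t)$. We shall build $\omega$ from cycles and unforced intervals, starting at $\omega(0)=0$. The second flow is $\omega'=\omega+w$, where $w\in\cH_S$ solves
\begin{equation}\label{eq:w}
\dot w=\Delta w+\Pi\bigl(L_\omega w+B(w,w)\bigr).
\end{equation}
It has the same output as $\omega$, and it solves \eqref{eq:ns} with the input
\begin{equation}\label{eq:f2}
f'=f-H\bigl(L_\omega w+B(w,w)\bigr)\in\cH_O .
\end{equation}
Equation \eqref{eq:w} is globally well posed in $\cH_S$ by the same argument as \eqref{eq:ns}, using
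\begin{equation}\label{eq:wenergy}
\tfrac12\tfrac d{dt}\|w\|^2+\|w\|_1^2\le C\|\omega\|_2\|w\|^2 .
\end{equation}
The difference of two solutions $w,\tilde w$ is propagated exactly by $U[\omega+(w+\tilde w)/2]$.

\emph{Step 1: an expanding cone.} Choose $r>1$ below the spectral radius of $M$, with no spectrum on $|z|=r$. Split $\cH_S=E_+\oplus E_-$ into the spectral subspaces for $|z|>r$ and $|z|<r$. In a suitable equivalent norm, $|Mv_+|\ge r_+|v_+|$ and $|Mv_-|\le r_-|v_-|$, with $r_-<r<r_+$. The cone $\mathcal C=\{|v_+|>|v_-|\}$ is open and nonempty. There is $\eta>0$ such that every $M'$ with $\|M'-M\|\le\eta$ maps $\mathcal C$ into itself and satisfies $|(M'v)_+|\ge r|v_+|$ on it.

Fix $\delta$ so small that $C\delta\le\eta/2$ in Lemma~\ref{l:cycle} and $C\delta\le1/2$ in \eqref{eq:wenergy}. By \eqref{eq:wenergy} and Lemma~\ref{l:U}(a), there are $C_*\ge1$ and $\varepsilon>0$ with the following properties.
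\begin{itemize}
\item On an unforced interval, $\|w\|$ decays at least like $e^{-t/2}$.
\item During a cycle, $\|w\|$ grows by a factor of at most $C_*$.
\item If $\|w\|,\|\tilde w\|\le\varepsilon$ at the start of a cycle, the propagator of $w-\tilde w$ over that cycle is within $\eta$ of $M$.
\end{itemize}

\emph{Step 2: repeated growth.} We construct times $t_n\to\infty$, the flow $\omega$ on $[0,t_n]$ with $\omega(t_n)\in\cB$, and nonempty open balls $V_n\subset\cH_S$ with $\overline{V}_{n+1}\subset V_n$. Every solution of \eqref{eq:w} starting in $V_n$ will satisfy
\begin{equation}\label{eq:induction}
\sup_{[0,t_n]}\|w\|\le C_*\varepsilon,\qquad \|w(t_j)\|>\varepsilon\quad(1\le j\le n).
\end{equation}
Let $t_0=0$ and $V_0=\{\|w\|<\varepsilon\}$. Given stage $n$, leave $\omega$ unforced until a time $t'>t_n$ at which all solutions from $V_n$ have norm at most $\varepsilon$. From $t'$ on, run successive cycles. They depend only on $\omega$.

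Let $w$ start in $V_n$. The propagator $U[\omega+w]$ over $[0,t']$ has dense range, so it maps some $h$ into $\mathcal C$. For small $s>0$, the solution $\tilde w$ with initial value $w(0)+sh$ also starts in $V_n$, and $\tilde w(t')-w(t')\in\mathcal C$ by Lemma~\ref{l:U}(a). If both solutions had norm at most $\varepsilon$ at the end of every later cycle, their difference would grow geometrically, which is impossible.

So there is a first cycle after $t'$ at whose end some solution from $V_n$ has norm greater than $\varepsilon$. Let $t_{n+1}$ be its end, and stop $\omega$ there. All solutions from $V_n$ satisfy the first bound in \eqref{eq:induction} up to $t_{n+1}$. By continuous dependence, there is a ball $V_{n+1}$ of radius less than $1/(n+1)$, with closure in $V_n$, on which $\|w(t_{n+1})\|>\varepsilon$. Since $t_{n+1}\ge t_n+\tau+T$, the induction is complete.

\emph{Step 3: bounded inputs.} The solution starting at the point $\bigcap_nV_n$ is bounded in $\cH$ and satisfies $\|w(t_n)\|>\varepsilon$ for all $n\ge1$. By \eqref{eq:wenergy}, $\int_t^{t+1}\|w\|_1^2$ is bounded. By \eqref{eq:bounds}, $\frac d{dt}\|w\|_1^2\le C(\|\omega\|_1^2+\|w\|_1^2)\|w\|_1^2$. The uniform Gronwall lemma therefore bounds $\|w(t)\|_1$ for $t\ge1$. Hence \eqref{eq:f2} is bounded in $\cH$ for $t\ge1$. After a shift of time by one, both flows are admissible for some $R_0$.
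\end{proof}

\subsection{Known input}

One might hope to escape Theorem~\ref{t:main}(b) when most of the force is known. The next result shows that an error bound independent of the known part still requires a circle or a cross. Note that $\|\cdot\|_{-2}$ is the $L^2$ norm of the streamfunction.

\begin{theorem}[Known input with bounded error]\label{t:known}
Fix $\nu,\delta>0$. Let the input in \eqref{eq:ns} be $g+f$, where $g\in L^\infty(0,\infty;\cH)$ is known and $f$ is unknown with $\|f(t)\|\le\delta$. Both may act on all modes.
\begin{enumerate}
\item[(a)] If $S$ lies in a circle or a cross, add $\Pi g$ to the equation for $z$ in \eqref{eq:filter}. Then, for every $g$,
\[
\|\omega(t)-\hat\omega(t)\|_{-2}\le e^{-\nu\kappa^2t}\|\Pi\omega_0\|_{-2}+\frac{\delta}{\nu\kappa^4}.
\]
Already for $g=0$, no estimator has a worst-case asymptotic error below $\delta/(\nu\kappa^4)$.
\item[(b)] Otherwise, for every $\Lambda>0$ there are trigonometric polynomials $g,f,\omega^+,\omega^-$ with $\|f\|\le\delta$ such that $\omega^\pm$ is a steady flow with input $g\pm f$, and
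\[
H\omega^+=H\omega^-,\qquad\|\omega^+-\omega^-\|_{-2}\ge\Lambda .
\]
So no estimator has an asymptotic error bound independent of $g$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The balance \eqref{eq:decay} acquires the term $(\Pi f,\Delta^{-2}w)\le\kappa^{-2}\delta\|w\|_{-2}$. This gives the upper bound. For $k\in S$ with $|k|=\kappa$, the steady flows $\pm\sqrt2\,\delta(\nu\kappa^2)^{-1}c_k$ have zero output and inputs of norm $\delta$. This gives the lower bound.

(b) For any trigonometric polynomials $a,w$, the flows $a\pm w$ are steady with inputs $g\pm f$, where
\begin{equation}\label{eq:steady}
g=-\nu\Delta a-B(a,a)-B(w,w),\qquad f=-\nu\Delta w-L_aw .
\end{equation}
Take an oblique pair in $S$ and apply Lemma~\ref{l:pair} with $v=\nu|k|^2c_k$. It gives $a_b$ with $\nu\Delta w_b+L_{a_b}w_b\to0$. Now take $a=a_b$ and $w=\Lambda w_b/\|c_k\|_{-2}$, with $b$ small.
\end{proof}

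\begin{remark}\label{r:exact}
Some uncertainty in the input is needed for these lower bounds. Let $S=\{\pm k,\pm l\}$ with $k\wedge l\ne0$, and let two smooth flows have the same input and the same output. Their difference $w$ solves $\dot w=\nu\Delta w+L_aw$, where $a$ is their mean. At a maximum of $w$ each of its two harmonics is maximal. So $\nabla w=\nabla\Delta^{-1}w=0$ there, and hence $L_aw=0$. It follows that $\max w$ decays at rate at least $\nu\kappa^2$, even if $k,l$ are oblique.
\end{remark}

\subsection{Finite-dimensional versions and an example}

The FG model is \eqref{eq:ns} projected onto a finite symmetric set of modes. The proofs of the upper bounds above apply to it unchanged, with constants independent of the truncation. When $S$ is finite, the obstruction is finite-dimensional too.

\begin{corollary}[Finitely many hidden modes]
Let $S$ be finite and lie in no circle and no cross. For every $\nu>0$ there are two distinct steady flows with the same output and with inputs in $\cT_O$. Both are trigonometric polynomials, so they are steady states of every sufficiently fine FG model.
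\end{corollary}

\begin{proof}
By \eqref{eq:onto}, choose $a$ and $w=w_b$ so that $\Pi f=0$ in \eqref{eq:steady}. It remains to arrange $\Pi g=0$. Given $j\in S$, take a long vector $p$ interacting with $j-p$, and let $\xi=\alpha\phi_p+\phi_{j-p}+\cc$ Since $S$ is finite, $\Pi\Delta\xi=\Pi L_\xi a=\Pi L_\xi w=0$, while $\Pi B(\xi,\xi)=C\alpha\phi_j+\cc$ with $C\ne0$. Replacing $a$ by $a+\xi$ for a suitable $\alpha$ removes the modes $\pm j$ from $\Pi g$. It changes neither $\Pi f$ nor the other modes of $\Pi g$. Repeat this for each pair $\pm j$ in $S$.
\end{proof}

\textbf{Example.} Let $S=\{\pm(1,0),\pm(1,1)\}$ and
\[
a=\nu\bigl(5\cos(2x_1+x_2)-7\cos x_2\bigr),\qquad w=\cos x_1+\cos(x_1+x_2).
\]
Formula \eqref{eq:symbol} gives $\Pi L_aw=-\nu\Delta w$ and $\Pi B(a,a)=\Pi B(w,w)=0$. So for every $\theta\in\R$, the flow $a+\theta w$ is steady, has its input on the observed modes, and has output $a$.

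Finally, when the force has a given bound, finitely many modes of the single strain component $\partial_1u_1$ are determining.

\begin{corollary}[Finitely many observed modes]
There is an absolute constant $C_0$ with the following property. Let $G>0$, $K\ge C_0G$ and $O=\{k:|k|\le K,\ k_1k_2\ne0\}$. Let $\omega,\omega'$ solve \eqref{eq:ns} with inputs $f,f'\in L^\infty(0,\infty;\cH)$ such that $\Pi f=\Pi f'$ and $\|f(t)\|_{-1},\|f'(t)\|_{-1}\le\nu^2G$. If $H\omega=H\omega'$ for all $t$, then $\|\omega-\omega'\|_{-2}\to0$ exponentially.
\end{corollary}

\begin{proof}
Let $a=(\omega+\omega')/2$, $w=\omega-\omega'$ and $\psi=\Delta^{-1}w$, so that $\dot w=\nu\Delta w+\Pi L_aw$. Every oblique pair in $S$ contains a vector longer than $K$. Take absolute values in \eqref{eq:identity}, and apply the H\"older and Ladyzhenskaya inequalities to the functions with Fourier coefficients $|a_k|$ and $|\psi_k|$. This gives
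\[
|(L_aw,\Delta^{-2}w)|\le CK^{-1}\|a\|^{1/2}\|a\|_1^{1/2}\|\psi\|^{1/2}\|\psi\|_1^{3/2}.
\]
Hence $\frac d{dt}\|\psi\|^2\le\bigl(-\nu+C\nu^{-3}K^{-4}\|a\|^2\|a\|_1^2\bigr)\|\psi\|^2$. Both flows satisfy $\frac d{dt}\|\omega\|^2+\nu\|\omega\|_1^2\le\nu^3G^2$. So $\limsup\|a\|^2$ and the upper long-time mean of $\|a\|_1^2$ are at most $\nu^2G^2$. The upper mean of the coefficient is then at most $-\nu+C\nu(G/K)^4$, which is negative for large $C_0$.
\end{proof}

\section{Conclusion}

For Fourier observations on the square torus, with an unknown input on the observed modes, we have found the exact range in which estimation is possible at every Reynolds number. With viscosity included, the Riccati inequality of \cite{FTZ} can hold at all states only for a hidden circle or line. Measuring the error by its streamfunction extends the line to a cross. Apart from the globally stable case of forcing on the first shell, no algorithm extends the range further.

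We have not classified the observations that work when the force is known exactly, and Remark~\ref{r:exact} shows that the answer there is different. Rectangular tori and general averaging kernels also remain open.

\begin{thebibliography}{99}
\small
\bibitem{AS} A.~Agrachev and A.~Sarychev, Controllability of 2D Euler and Navier--Stokes equations by degenerate forcing, \emph{Comm. Math. Phys.} 265 (2006), 673--697.
\bibitem{AOT} A.~Azouani, E.~Olson and E.~S.~Titi, Continuous data assimilation using general interpolant observables, \emph{J. Nonlinear Sci.} 24 (2014), 277--304.
\bibitem{BW} M.~A.~Berger and Y.~Wang, Bounded semigroups of matrices, \emph{Linear Algebra Appl.} 166 (1992), 21--27.
\bibitem{EHS} T.~Elgindi, W.~Hu and V.~\v Sver\'ak, On 2d incompressible Euler equations with partial damping, \emph{Comm. Math. Phys.} 355 (2017), 145--159.
\bibitem{FLMW} A.~Farhat, A.~Larios, V.~R.~Martinez and J.~P.~Whitehead, Identifying the body force from partial observations of a 2D incompressible velocity field, arXiv:2302.04701.
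\bibitem{FLT} A.~Farhat, E.~Lunasin and E.~S.~Titi, Abridged continuous data assimilation for the 2D Navier--Stokes equations utilizing measurements of only one component of the velocity field, \emph{J. Math. Fluid Mech.} 18 (2016), 1--23.
\bibitem{FTZ} J.~Frank, T.~Tchrakian and S.~Zhuk, Exponentially convergent data assimilation algorithm for Navier--Stokes equations, \emph{Proc. American Control Conference}, 2017; arXiv:1712.08833.
\bibitem{FZ} J.~Frank and S.~Zhuk, A detectability criterion and data assimilation for nonlinear differential equations, \emph{Nonlinearity} 31 (2018), 5235--5257.
\bibitem{Gantumur} T.~Gantumur, Projectional continuous data assimilation on the torus: resonant and kernel-free regimes, arXiv:2607.16827.
\bibitem{GB} A.~D.~Gilbert and B.~J.~Bayly, Magnetic field intermittency and fast dynamo action in random helical flows, \emph{J. Fluid Mech.} 241 (1992), 199--214.
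\bibitem{GHM} N.~Glatt-Holtz, D.~Herzog and J.~Mattingly, Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations, \emph{Ann. PDE} 4 (2018).
\bibitem{HM} M.~Hairer and J.~Mattingly, Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing, \emph{Ann. of Math.} 164 (2006), 993--1032.
\bibitem{IC} M.~Inubushi and C.~P.~Caulfield, Synchronisation in two-dimensional damped-driven Navier--Stokes turbulence: insights from data assimilation and Lyapunov analysis, arXiv:2508.16920.
\bibitem{JT} D.~A.~Jones and E.~S.~Titi, Upper bounds on the number of determining modes, nodes, and volume elements for the Navier--Stokes equations, \emph{Indiana Univ. Math. J.} 42 (1993), 875--887.
\bibitem{KKZ} V.~Kalantarov, A.~Kostianko and S.~Zelik, Determining functionals and finite-dimensional reduction for dissipative PDEs revisited, arXiv:2111.04125.
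\bibitem{Marchioro} C.~Marchioro, An example of absence of turbulence for any Reynolds number, \emph{Comm. Math. Phys.} 105 (1986), 99--106.
\bibitem{Martinez} V.~R.~Martinez, On the reconstruction of unknown driving forces from low-mode observations in the 2D Navier--Stokes equations, arXiv:2208.00541.
\bibitem{MS} L.~D.~Meshalkin and Ya.~G.~Sinai, Investigation of the stability of a stationary solution of a system of equations for the plane movement of an incompressible viscous liquid, \emph{J. Appl. Math. Mech.} 25 (1961), 1700--1705.
\bibitem{OT} E.~Olson and E.~S.~Titi, Determining modes for continuous data assimilation in 2D turbulence, \emph{J. Stat. Phys.} 113 (2003), 799--840.
\bibitem{Rowan} K.~Rowan, A subsequentially fast dynamo on $\mathbb T^3$, preprint, 2025.
\bibitem{Simon} B.~Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., AMS, 2005.
\bibitem{Temam} R.~Temam, \emph{Infinite-Dimensional Dynamical Systems in Mechanics and Physics}, 2nd ed., Springer, 1997.
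\bibitem{WG} A.~Wynn and P.~Goulart, Observer design for systems with an energy-preserving non-linearity, arXiv:1202.1411.
\bibitem{ZZF} S.~Zhuk, M.~Zayats and E.~Fridman, Detectability and global observer design for 2D Navier--Stokes equations with uncertain inputs, arXiv:2110.07738.
\end{thebibliography}

\end{document}
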